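# Reasoning about Social Choice Functions of Arbitrary Size: Axioms, Cutoffs and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modal logic of social choice functions of Troquard, van der Hoek and Wooldridge treats one set of voters and one set of outcomes at a time. We determine when these finite sets can be left open. Formulas name individual voters and outcomes, without quantifying over them, and coalitions may include groups of unspecified size. We give a finite list of axiom schemes that is sound and complete when the outcomes are fixed and there are at most two such groups. It is also complete when the outcomes are open and there are at most two voters. In every other case the valid formulas are not recursively enumerable. For fixed outcomes and one group, we find the exact number of voters that must be checked to settle a formula for all electorates. We also determine the complexity of satisfiability whenever the voters or the outcomes are open.

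## 1 Introduction

*Social choice theory* studies rules that turn individual preferences into a collective decision. Its theorems usually hold for electorates of any size. The modal logic of Troquard, van der Hoek and Wooldridge [16] describes such rules through ballots, the powers of coalitions, and true preferences. Its completeness theorem, however, concerns a fixed set $N$ of voters and a fixed set $K$ of outcomes. A derivation therefore establishes a claim for one size of election only.

The size can matter. Suppose that there are two outcomes, and that we want the voters other than voter 1 to have three options: to impose the first outcome, to impose the second, and to leave the decision to voter 1. With two voters this is impossible, since voter 2 has only two ballots. With three voters, majority rule does it. This raises two questions. Is there a calculus for the claims that hold at *every* size? And how large an election must be examined before a claim can be trusted?

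We answer both for the language of [16], extended so that a coalition may contain all the unnamed members of a *group* of unspecified size. One group gives the ordinary case of an arbitrary electorate. Two groups model, for instance, a bicameral assembly. Our results are as follows.

- One calculus is sound and complete for fixed outcomes and at most two groups, and for open outcomes and at most two voters. In the remaining cases no effective calculus is sound and complete (Theorem 1).
- With $m$ fixed outcomes and one group, a formula that names $k\ge1$ voters and has $d$ modal subformulas is settled by $2k+\lceil\log_{m!}(d+1)\rceil$ voters. Theorem 2 gives the exact bound.
- In the decidable open cases, satisfiability is complete for $\Sigma^p_2$, NEXPTIME or 2NEXPTIME (Theorem 3).

The later completeness results that we know for such languages keep the parameters fixed. Ciná and Endriss [5] derive classical impossibility theorems in a version of the logic, for each $N$ and $K$. Alpay and Başaran [1] axiomatize abstract frames of ballot changes for a fixed set of voters. In automated social choice, a small case is extended to all sizes by induction lemmas proved for the axioms at hand, as in Tang and Lin [15].

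The boundary between two and three comes from products of modal logics [6]. The product $\mathbf{S5}^2$ is finitely axiomatizable [14] and NEXPTIME-complete [12], while $\mathbf{S5}^3$ is undecidable [11, 10]. Andréka and Németi [2] even formalize set theory with three commuting S5 modalities. Related negative results hold for group agency [9] and, closest to our subject, for the logic of strategic voting of Parmann and Ågotnes [13]. Our negative result belongs to this line. We prove it directly because we need finite models and a single outcome atom. The main work is on the positive side, where an abstract model must be turned into a finite social choice function with linear preferences.

Section 2 recalls the notions we need. Section 3 presents the logic and the main theorem. Section 4 applies it to cutoffs and complexity, and Section 5 concludes. The Appendix contains the proof of the main theorem.

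## 2 Background

We write $L(X)$ for the set of linear orders on a finite set $X$. Given finite non-empty sets $N$ of agents and $K$ of outcomes, a *profile*, or *state*, is an element of $L(K)^N$. We write $v\sim_C u$ when $v_i=u_i$ for all $i\notin C$.

**Definition 1 (Model [16]).** A *model* is a tuple $M=\langle N,K,out,(\le_i)_{i\in N}\rangle$, where $out:L(K)^N\to K$ is a social choice function (SCF) and $\le_i\in L(K)$ is the true preference of $i$. We read $x\le_i y$ as "$y$ is at least as good as $x$".

Our lower bounds use tilings.

**Definition 2 (Tiling).** A *tile system* consists of a finite non-empty set $T$ and relations $H,V\subseteq T^2$. A *tiling of side $Q$* is a map $f:\mathbb Z_Q^2\to T$ such that $(f(k,l),f(k+1,l))\in H$ and $(f(k,l),f(k,l+1))\in V$ for all $k,l$.

**Fact 1** ([8]; see [4, §3.1]). *Deciding whether a tile system has a tiling of some side is $\Sigma^0_1$-complete.*

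**Fact 2** ([4, §6.1]). *Given a tile system, a tile $t_0$ and a number $r$ in unary, deciding whether there is a tiling of side $Q$ with $f(0,0)=t_0$ is NEXPTIME-complete for $Q=2^r$ and 2NEXPTIME-complete for $Q=2^{2^r}$.*

The reduction in [4] prescribes an initial segment of a row. Adding one copy of a tile for each position of that segment gives the form stated here.

## 3 A logic for elections of arbitrary size

### 3.1 Semantics

We first specify which parameters are left open.

**Definition 3 (Setting).** A *setting* is a pair $\mathcal S=(\mathcal N,\mathcal K)$ of sets of names.

- The set $\mathcal K$ of outcome names is finite with at least two elements, or countably infinite.
- The set $\mathcal N$ of agent names is $\{1,\dots,n\}$ with $n\ge1$, or a disjoint union of $g\geq1$ countably infinite *groups* $G_1,\dots,G_g$. In the first case we put $g=0$.

The *dimension* of $\mathcal S$ is $g$ if $\mathcal K$ is finite, and $|\mathcal N|$ if $\mathcal K$ is infinite.

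The dimension counts the independent players whose number of strategies is unbounded. The settings of dimension 0 are those of [16].

A *coalition* is a union of zero or more groups, with finitely many agents added or removed. It is written by listing the groups and the exceptions. The language is

$$\varphi::=\top\mid p^i_{x>y}\mid x\mid\neg\varphi\mid\varphi\lor\varphi\mid\Diamond_C\varphi\mid\blacklozenge_i\varphi,$$

where $i\in\mathcal N$, $x,y\in\mathcal K$, and $C$ is a coalition. The duals are $\Box_C$ and $\blacksquare_i$, and $\Diamond_i$ abbreviates $\Diamond_{\{i\}}$. A formula *names* the outcomes that occur in it, and the agents that occur as indices or as exceptions in its coalitions.

A *model of $\mathcal S$* is a model with $N\subseteq\mathcal N$ and $K\subseteq\mathcal K$, where $N=\mathcal N$ if $\mathcal N$ is finite and $K=\mathcal K$ if $\mathcal K$ is finite. All models are finite. A model *interprets* a formula if it contains everything the formula names.

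**Definition 4 (Truth values).** The Boolean clauses are the usual ones. The others are:

| Formula | True at $v$ iff |
|---|---|
| $p^i_{x>y}$ | $v_i$ ranks $x$ at least as high as $y$ |
| $x$ | $out(v)=x$ |
| $\Diamond_C\varphi$ | $\varphi$ is true at some $u\sim_Cv$ |
| $\blacklozenge_i\varphi$ | $\varphi$ is true at some $u$ with $out(v)\le_i out(u)$ |

A formula is *valid* if it is true at every state of every model of $\mathcal S$ that interprets it. It is *satisfiable* if its negation is not valid.

**Lemma 1 (Padding).** *If $M$ interprets $\varphi$ and satisfies it at some state, then $\varphi$ is satisfied in a model over any finite $N'\supseteq N$ and $K'\supseteq K$.*

*Proof.* Let $\pi:L(K')^{N'}\to L(K)^N$ be restriction. Put $out'=out\circ\pi$ and extend the true preferences arbitrarily. The map $\pi$ is onto, and it maps the $\sim_C$-class of $v$ onto that of $\pi(v)$. By induction, $v$ and $\pi(v)$ satisfy the same subformulas of $\varphi$. ∎

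### 3.2 Ballots and outcomes

For a finite $X\subseteq\mathcal K$ and $b\in L(X)$, let $\mathsf{ballot}_i(b)$ be the conjunction of the atoms $p^i_{x>y}$ such that $b$ ranks $x$ at least as high as $y$. In [16], the ballots of all the agents together label a unique state. Such labels are no longer available when agents or outcomes are left open.

An *outcome formula* is a Boolean combination of outcome atoms and formulas of the form $\blacklozenge_j\psi$. Its truth at $v$ depends only on $out(v)$. These formulas let us reason about outcomes that have no name.

### 3.3 Axiomatics

The system $\Lambda[\mathcal S]$ is shown in Figure 1.

| Name | Scheme |
|---|---|
| | **Ballots** |
| (refl) | $p^i_{x>x}$ |
| (antisym-total) | $p^i_{x>y}\leftrightarrow\neg p^i_{y>x}$, for $x\ne y$ |
| (trans) | $p^i_{x>y}\land p^i_{y>z}\to p^i_{x>z}$ |
| | **Control** |
| (S5) | tautologies, and the S5 axioms for each $\Box_C,\Diamond_C$ |
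| (union) | $\Box_C\Box_D\varphi\leftrightarrow\Box_{C\cup D}\varphi$ |
| (empty) | $\Box_\emptyset\varphi\leftrightarrow\varphi$ |
| (own) | $p^i_{x>y}\to\Box_Cp^i_{x>y}$, for $i\notin C$ |
| (ballot) | $\Diamond_i\mathsf{ballot}_i(b)$ |
| | **Outcomes and preferences** |
| (one) | $\neg(x\land y)$, for $x\neq y$ |
| (S4) | the S4 axioms for each $\blacksquare_i,\blacklozenge_i$ |
| (incl) | $\Box_{\mathcal N}\varphi\to\blacksquare_i\varphi$ |
| (total) | $\Box_{\mathcal N}(\varphi\to\blacklozenge_i\psi)\lor\Box_{\mathcal N}(\psi\to\blacklozenge_i\varphi)$ |
| (same) | $x\land\varphi\to\Box_{\mathcal N}(x\to\blacklozenge_i\varphi)$ |
| (best) | $\omega\to\blacklozenge_i(\omega\land\blacksquare_i(\blacklozenge_i\omega\to\omega))$, for outcome formulas $\omega$ |
| | **Only when $\mathcal K$ is finite** |
| (some) | $\bigvee_{x\in\mathcal K}x$ |
| (func) | $\mathsf{ballot}_i(b)\land\varphi\to\Box_i(\mathsf{ballot}_i(b)\to\varphi)$, for $b\in L(\mathcal K)$ |

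*Figure 1. The system $\Lambda[\mathcal S]$. The rules are modus ponens and necessitation for each $\Box_C$.*

The ballot and control axioms are taken or adapted from [16]. Axiom (func) says that an agent who repeats her complete ballot changes nothing. Axiom (best) is Grzegorczyk's axiom [7], restricted to outcome formulas. It expresses that every non-empty set of feasible outcomes has a single best element. No axiom enumerates profiles. Necessitation for $\blacksquare_i$ follows from (incl).

**Remark 1.** Two schemes printed in the arXiv version of [16] are not valid as stated. The instance of (antisym′) with two equal profiles fails at that profile. Scheme (comp-At), with $C_1=C_2=N$ and two distinct outcome atoms for $\delta_1,\delta_2$, fails whenever both outcomes are feasible. We use neither scheme, and we do not rely on the completeness theorem of [16]. In dimension 0, Theorem 1 gives a corrected form of it.

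**Theorem 1 (Soundness, completeness and their limit).** *Let $\mathcal S$ be a setting.*

*(a) $\Lambda[\mathcal S]$ is sound.*

*(b) If $\mathcal S$ has dimension at most 2, then $\Lambda[\mathcal S]$ is complete. Moreover, a satisfiable formula of length $s$ has a model with $O(s^2)$ outcomes if $\mathcal K$ is infinite, and a model with $2^{O(s)}$ agents if $\mathcal K$ is finite.*

*(c) If $\mathcal S$ has dimension at least 3, then validity is $\Pi^0_1$-complete, so no recursively enumerable system is sound and complete. This holds already for formulas built from one outcome atom and three coalition modalities.*

*Proof.* For (a), only two axioms need comment. If (total) failed, there would be a $\varphi$-state and a $\psi$-state whose outcomes are incomparable under $\le_i$. For (best), choose an $\omega$-state $u$ whose outcome is $\le_i$-greatest. If $out(u)\le_i out(u')$ and $u'$ satisfies $\blacklozenge_i\omega$, then $out(u')=out(u)$, so $u'$ satisfies $\omega$.

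Necessitation preserves validity. So does modus ponens: by Lemma 1, a countermodel to $\psi$ can be enlarged to one that also interprets $\varphi\to\psi$.

For (b), we extract finitely many linearly ordered outcomes from the canonical model. We then arrange its points in a finite matrix, whose rows and columns are realized by ballots. For (c), we encode tilings. Both arguments are given in full in the Appendix. ∎

## 4 Applications

We now use the logic to decide claims about elections of all sizes.

### 4.1 How many voters must be checked

Let $\mathcal N$ be one group and let $|\mathcal K|=m$. Call a subformula *wide* if it has the form $\blacklozenge_i\psi$, or $\Diamond_C\psi$ with $C$ infinite. For $k\ge1$ and $d\ge0$, put

$$\beta=(m!)^k,\qquad\mu=\min\{1+d\beta,\ m^\beta\},\qquad n^*=k+\lceil\log_{m!}\mu\rceil.$$

Since $\mu\le(d+1)\beta$, we have $n^*\le2k+\lceil\log_{m!}(d+1)\rceil$.

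**Theorem 2 (Exact cutoff).** *In this setting, suppose that $\varphi$ names a set $I$ of $k$ agents and has at most $d$ distinct wide subformulas. If $\varphi$ is satisfiable, then it is satisfiable over every finite $N\supseteq I$ with $|N|\ge n^*$. For all $m\ge2$, $k\ge1$ and $d\ge0$, some satisfiable formula of this kind has no model with fewer than $n^*$ agents.*

*Proof.* Let $B=L(\mathcal K)^I$, so that $|B|=\beta$. In a model, each profile $z$ of $N\setminus I$ induces a function $f_z:B\to\mathcal K$ by $f_z(b)=out(b,z)$.

Given true preferences for $I$ and any non-empty $\mathcal F\subseteq\mathcal K^B$, we can evaluate the subformulas of $\varphi$ on $B\times\mathcal F$. The pair $(b,f)$ has ballots $b$ and outcome $f(b)$. A finite coalition changes its own coordinates of $b$. An infinite coalition contains $\mathcal N\setminus I$, and may also change $f$. The modality $\blacklozenge_i$ ranges over all pairs with an outcome at least as good. If $\mathcal F$ is the set of induced functions, then by induction $(b,z)$ and $(b,f_z)$ satisfy the same subformulas.

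Suppose that $\varphi$ holds at $(b_0,f_0)$. Form $\mathcal F'\subseteq\mathcal F$ by keeping $f_0$ and the following functions.

- For each wide $\Diamond_C\psi$ and each $b$, truth at $(b,f)$ does not depend on $f$. If the formula is true there, keep the function of one witness.
- For each $\blacklozenge_i\psi$ with $\psi$ true somewhere, keep the function of a $\psi$-pair with $\le_i$-greatest outcome.

By induction, restriction to $B\times\mathcal F'$ preserves the truth of all subformulas. The wide ones retain their witnesses, and the other modalities do not change $f$. Also $|\mathcal F'|\le\mu$. If $|N|\ge n^*$, the profiles of $N\setminus I$ can be mapped onto $\mathcal F'$, which defines an SCF over $N$ satisfying $\varphi$.

For the lower bound, let $\mathsf{ballot}(b)=\bigwedge_{i\in I}\mathsf{ballot}_i(b_i)$ and $\rho^f=\bigwedge_{b\in B}\Diamond_I(\mathsf{ballot}(b)\land f(b))$. The formula $\rho^f$ holds at $(b,z)$ iff $f_z=f$. Choose functions $f_0$ and $f_{j,b}$, for $1\le j\le d$ and $b\in B$, of which exactly $\mu$ are distinct. Consider

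$$\rho^{f_0}\land\bigwedge_{j=1}^d\Box_I\Diamond_{\mathcal N\setminus I}\bigvee_{b\in B}\bigl(\mathsf{ballot}(b)\land\rho^{f_{j,b}}\bigr).$$

This formula has at most $d$ wide subformulas. It is true somewhere in a model iff all the chosen functions are induced. That is possible over $N$ iff $(m!)^{|N|-k}\ge\mu$. ∎

**Example 1.** The requirement in the Introduction is

$$\Diamond_{\mathcal N\setminus\{1\}}\Box_1x\ \land\ \Diamond_{\mathcal N\setminus\{1\}}\Box_1y\ \land\ \Diamond_{\mathcal N\setminus\{1\}}(\Diamond_1x\land\Diamond_1y).$$

For $k=1$ and $m=2$ we have $n^*\le3$, whatever the length of the formula, so no such example needs a fourth voter. Similarly, a claim about one named voter and three outcomes holds for all electorates as soon as it holds for five voters, since $3^6\le6^4$.

### 4.2 Complexity

In dimension 0 there are finitely many models, so satisfiability is decidable in polynomial time. The other settings are classified as follows.

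**Theorem 3 (Complexity).** *For each setting of positive dimension, satisfiability is complete for the class shown.*

| | Dimension 1 | Dimension 2 | Dimension $\ge3$ |
|---|---|---|---|
| $\mathcal K$ finite | NEXPTIME | 2NEXPTIME | $\Sigma^0_1$ |
| $\mathcal K$ infinite | $\Sigma^p_2$ | NEXPTIME | $\Sigma^0_1$ |

*Proof.* The last column is Theorem 1(c). For the NEXPTIME and 2NEXPTIME upper bounds, guess a model within the bounds of Theorems 1(b) and 2, and evaluate the formula on its $(|K|!)^{|N|}$ states.

**One agent, open outcomes.** We may take $|K|=O(s^2)$. Guess the true preference, and a pair (ballot, outcome) at which $\varphi$ is to hold. For each $\psi$ such that $\Diamond_1\psi$ or $\blacklozenge_1\psi$ is a subformula, guess either that $\psi$ holds nowhere, or a pair that is to be a $\psi$-state with best outcome. Guessed pairs with the same ballot must coincide.

These guesses assign, in polynomial time, a value to every subformula at any pair $(b,x)$. Call $(b,x)$ *safe* if each such $\psi$ that is true there has a guessed pair with outcome at least as good as $x$. Check that the guessed pairs are safe and satisfy their formulas. Then check universally that every ballot belongs to a safe pair.

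A model of $\varphi$ supplies successful guesses. Conversely, extend successful guesses to an SCF using safe pairs. By induction the assigned values are the true ones. Hence the problem is in $\Sigma^p_2$.

For hardness, take a quantified Boolean formula $\exists\bar y\,\forall\bar z\,\theta$. Using distinct outcome names, replace $y_l$ by $\Diamond_1c_l$ and $z_l$ by $p^1_{x_l>x'_l}$, and prefix $\Box_1$. Any subset of the $c_l$ can be the feasible ones, and the ballots realize all values of $\bar z$. So the result is satisfiable iff the quantified formula is true.

**The remaining lower bounds.** We reduce from Fact 2. In each case we choose disjoint coalitions $U_1,U_2$ and formulas of polynomial size with the following properties, in any model with the ballots outside $U_1\cup U_2$ held fixed.

- Each profile of $U_j$ determines a cell $\gamma_j\in\mathbb Z_Q^2$.
- The formulas $\mathsf{zero},\mathsf{eq},\mathsf{right},\mathsf{up}$ express $\gamma_1=(0,0)$, $\gamma_2=\gamma_1$, $\gamma_2=\gamma_1+(1,0)$ and $\gamma_2=\gamma_1+(0,1)$.
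- For $t\in T$, the truth of the formula $\alpha^j_t$ depends only on the profile of $U_j$.

For $E\subseteq T^2$ put $\alpha(E)=\bigvee_{(t,t')\in E}(\alpha^1_t\land\alpha^2_{t'})$. Let $\chi$ say that exactly one $\alpha^j_t$ holds for each $j$, that $\mathsf{eq}$ implies $\alpha(=)$, that $\mathsf{right}$ implies $\alpha(H)$, and that $\mathsf{up}$ implies $\alpha(V)$. Define

$$\Phi=\Diamond_{U_1}(\mathsf{zero}\land\alpha^1_{t_0})\land\Box_{U_1}(\Diamond_{U_2}\mathsf{right}\land\Diamond_{U_2}\mathsf{up})\land\Box_{U_2}\Diamond_{U_1}\mathsf{eq}\land\Box_{U_1\cup U_2}\chi.$$

If $\Phi$ holds, its first three conjuncts make both coalitions reach every cell. The condition on $\mathsf{eq}$ then makes the selected tile a function of the cell, and this function is the required tiling. Conversely, given a tiling $f$, the formula $\Phi$ holds in any model where both coalitions reach every cell and $\alpha^j_t$ expresses $f(\gamma_j)=t$. It remains to supply the formulas and such a model.

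*Two agents, open outcomes, $Q=2^r$.* Take $U_j=\{j\}$. The bits of $\gamma_j$ are the ballot atoms of $j$ on $2r$ disjoint pairs of outcomes, so the four cell formulas are Boolean. Take further outcome names $o_{tt'}$, and put $\alpha^1_t=\Box_2\bigvee_{t'}o_{tt'}$ and $\alpha^2_{t'}=\Box_1\bigvee_to_{tt'}$. Given $f$, use the SCF with value $o_{f(\gamma_1)f(\gamma_2)}$.

*One group, fixed outcomes, $Q=2^r$.* Fix distinct outcomes $a,a'$. Each $U_j$ consists of $2r$ agents, whose atoms $p^i_{a>a'}$ are the bits of $\gamma_j$. A further set $Z$ has one agent for each pair $(j,t)$. Let $\zeta_{j,t}$ say that this agent is the only member of $Z$ who ranks $a$ above $a'$. Put

$$\alpha^j_t=\Box_{U_{3-j}}\Diamond_Z(\zeta_{j,t}\land a).$$

Given $f$, choose $a$ when some $\zeta_{j,t}$ holds with $f(\gamma_j)=t$, and choose $a'$ otherwise.

*Two groups, fixed outcomes, $Q=2^{2^r}$.* Extend $Z$ by agents for the pairs $(j,e)$, where $e\in\{\mathrm h,\mathrm v\}$ names a coordinate. Take two further sets $Y,Y'$ of $r$ agents each, and put $U_j=G_j\setminus(Y\cup Y'\cup Z)$. Fix two complete ballots to stand for 0 and 1, so that a profile of $Y$ or $Y'$ using only these ballots spells a number below $2^r$. Write $\forall Y$ and $\exists Y'$ for $\Box_Y$ and $\Diamond_{Y'}$ relativized to such profiles.

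Define $\alpha^j_t$ as before, and put

$$\xi^j_e=\Box_{U_{3-j}}\Diamond_{Y'\cup Z}(\zeta_{j,e}\land a).$$

This formula depends only on the profiles of $U_j$ and $Y$. Its value when $Y$ spells $l$ is, by definition, bit $l$ of coordinate $e$ of $\gamma_j$. For two such formulas $\xi,\eta$, we express zero by $\forall Y\neg\xi$ and equality by $\forall Y(\xi\leftrightarrow\eta)$. Successor modulo $Q$ is the disjunction of $\forall Y(\xi\land\neg\eta)$ and

$$\exists Y'\,\forall Y\bigl[(Y<Y'\to\xi\land\neg\eta)\land(Y=Y'\to\neg\xi\land\eta)\land(Y>Y'\to(\xi\leftrightarrow\eta))\bigr],$$

where the comparisons are Boolean formulas of polynomial size. This yields the four cell formulas.

Given $f$, take enough members of each $U_j$ to map its profiles onto the cells. Choose $a$ when some $\zeta_{j,t}$ holds with $f(\gamma_j)=t$, or when some $\zeta_{j,e}$ holds and the bit of coordinate $e$ of $\gamma_j$ indexed by $Y$ is 1. Choose $a'$ otherwise. ∎

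This also sharpens the decidability theorem of [16].

**Corollary 1.** *With $N$ and $K$ listed in the input, satisfiability over $N$ and $K$ is NEXPTIME-complete. It remains so for $|K|=2$, and also for $|N|=2$.*

*Proof.* For membership, guess the model. For hardness, Theorems 1(b) and 2, with Lemma 1, reduce the two NEXPTIME-complete cases of Theorem 3 to sets $N$ and $K$ of polynomial size. ∎

## 5 Discussion and perspectives

We have determined the settings in which the logic of social choice functions has a complete effective calculus, and found that the same schemes serve for all of them. The results suggest the following method.

1. *With fixed outcomes and one group*, a claim about named voters can be derived once for all electorates, or checked on the electorate given by Theorem 2.
2. *With two groups and fixed outcomes, or at most two voters and open outcomes*, both methods remain available, using the bounds of Theorem 1(b).
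3. *In dimension three or more*, no computable cutoff exists, since it would make validity decidable. Reductions to a base case must then exploit the particular properties under study.

The language does not quantify over voters or outcomes. In particular, we have not expressed the Gibbard–Satterthwaite theorem for all sizes as one formula. It would be useful to know which restricted forms of quantification preserve a cutoff.

## Appendix: Proof of Theorem 1

### Part (b)

Let $\varphi$ be consistent, of length $s$. We construct a model of $\mathcal S$ that satisfies it.

Let $I$ be the set of agents named in $\varphi$, or all of $\mathcal N$ if $\mathcal N$ is finite. Define $X\subseteq\mathcal K$ in the same way for outcomes. Adding a name if necessary, assume that both are non-empty. Let $\Sigma$ consist of the subformulas of $\varphi$ and the atoms $x$ and $p^i_{x>y}$ with $i\in I$ and $x,y\in X$.

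We partition $\mathcal N$ into coalitions $F,D_1,D_2$.

- If $\mathcal K$ is finite, put $F=I$, and put $D_j=G_j\setminus I$ for $j\le g$ and $D_j=\emptyset$ otherwise.
- If $\mathcal K$ is infinite, put $F=\emptyset$ and $D_j=\{j\}\cap\mathcal N$.

This is possible because the dimension is at most 2. Every coalition in $\varphi$ has the form $C_0\cup D$, with $C_0\subseteq F$ and $D\in\mathcal D=\{\emptyset,D_1,D_2,D_1\cup D_2\}$.

**The canonical model.** Let $R_C$ and $P_i$ be the canonical relations of $\Diamond_C$ and $\blacklozenge_i$ on maximal consistent sets. Standard canonicity arguments [3, Ch. 4] give the following. Each $R_C$ is an equivalence relation, $R_\emptyset$ is the identity, and $R_C\circ R_D=R_{C\cup D}$. Each $P_i$ is a preorder contained in $R_{\mathcal N}$.

Let $W$ be the $R_{\mathcal N}$-class of a set containing $\varphi$. It is closed under all these relations, so every diamond formula in a point of $W$ has a witness in $W$. We record three facts.

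- **(F1)** *$P_i$ is total on $W$.* Otherwise there are $w,u\in W$ and formulas $\chi\in w$, $\psi\in u$ with $\blacklozenge_i\psi\notin w$ and $\blacklozenge_i\chi\notin u$. This contradicts (total).
- **(F2)** *If $w,u\in W$ contain the same outcome atom, then $wP_iu$ and $uP_iw$.* This follows from (same).
- **(F3)** *Each $w$ determines a ballot $b_i(w)\in L(X)$ for $i\in I$. It is preserved by $R_C$ when $i\notin C$, and an $R_i$-step can change it to any element of $L(X)$.* This follows from the three order axioms, (own) and (ballot).

The *type* of $w$ is $w\cap\Sigma$. Its *colour* $c(w)$ is the set of outcome atoms and formulas $\blacklozenge_i\psi$ in its type. The colours will be our outcomes. By (F2), transitivity and (one), an atom $x$ belongs to at most one colour, and a colour contains at most one atom.

**Claim 1.** *For each $i\in I$ there is a linear order $\le_i$ on the colours such that, for all $\blacklozenge_i\psi\in\Sigma$ and $w\in W$,*

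$$\blacklozenge_i\psi\in w\quad\text{iff}\quad\psi\in u\text{ for some }u\in W\text{ with }c(w)\le_ic(u).$$

*Proof.* The *level* of $w$ is the set of formulas of the form $\blacklozenge_i\psi$ in its colour. If $wP_iu$, the level of $u$ is contained in that of $w$. By (F1), the levels form a chain under inclusion.

Fix a level $\ell$. For $w$ of level $\ell$, let $\mathrm{Up}(w)$ be the set of colours of its $P_i$-successors of level $\ell$. Choose $w$ with $\mathrm{Up}(w)$ minimal under inclusion. Let $\omega$ be the outcome formula that describes the colour $c_\ell=c(w)$ exactly. By (best), $w$ has a successor $w_\ell$ that contains $\omega$ and $\blacksquare_i(\blacklozenge_i\omega\to\omega)$. In particular, $w_\ell$ has level $\ell$.

Let $u$ be a successor of $w_\ell$ of level $\ell$. By transitivity and minimality, $\mathrm{Up}(u)=\mathrm{Up}(w)$, and this set contains $c_\ell$. Hence $\blacklozenge_i\omega\in u$, and so $\omega\in u$. Thus *every successor of $w_\ell$ has either a smaller level or the colour $c_\ell$.*

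Order the colours so that smaller levels are better, and so that $c_\ell$ is best within level $\ell$. Suppose that $\psi\in u$ and $c(w)\le_ic(u)$. Then $\blacklozenge_i\psi$ belongs to the level of $u$, and hence to that of $w$. Conversely, suppose that $\blacklozenge_i\psi\in w$, and let $\ell$ be the level of $w$. Then $\blacklozenge_i\psi\in w_\ell$, so some successor $u$ of $w_\ell$ contains $\psi$. By the property just shown, $c(w)\le_ic(u)$. ∎

**The agents in $F$.** Let $B=L(X)^F$, which is a singleton if $F=\emptyset$. Put $\mathrm{bal}(w)=(b_i(w))_{i\in F}$.

**Claim 2.** *For $w\in W$ and $b\in B$, there is a unique point $w[b]$ with $wR_Fw[b]$ and $\mathrm{bal}(w[b])=b$. If $C_0\subseteq F$ and $D\in\mathcal D$, the $R_{C_0\cup D}$-class of $w[b]$ is*

$$\{u[b']:wR_Du,\ b'\sim_{C_0}b\}.$$

*Proof.* For existence, use (F3) to change the ballots one at a time.

For uniqueness, we show by induction on $C\subseteq F$ that $uR_Cu'$ and $\mathrm{bal}(u)=\mathrm{bal}(u')$ imply $u=u'$. This is clear for $C=\emptyset$. Otherwise $\mathcal K$ is finite and $X=\mathcal K$. Pick $i\in C$ and $u''$ with $uR_iu''R_{C\setminus\{i\}}u'$. Then $b_i(u'')=b_i(u')=b_i(u)$. By (func), $u\subseteq u''$, so $u=u''$, and the induction hypothesis applies.

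Changing only the ballots of $C_0$, and using uniqueness, we see that the $R_{C_0}$-class of $u[b]$ is $\{u[b']:b'\sim_{C_0}b\}$.

Next, suppose that $wR_Du$. Since $R_F$ and $R_D$ commute, there is $u'$ with $w[b]R_Du'R_Fu$. By (F3), $\mathrm{bal}(u')=b$, so $u'=u[b]$. Thus $w[b]R_Du[b]$. Conversely, suppose that $w[b]R_Du'$, and put $u=u'[\mathrm{bal}(w)]$. What we have just proved gives $wR_Du$, and $u'=u[b]$. The claim now follows from $R_{C_0\cup D}=R_D\circ R_{C_0}$. ∎

Fix $b^0\in B$ and let $W_0=\{w\in W:\mathrm{bal}(w)=b^0\}$. Every point of $W$ has the form $w[b]$ with $w\in W_0$. The set $W_0$ is closed under $R_D$ for $D\in\mathcal D$. Moreover, $R_{D_1\cup D_2}$ is universal on $W_0$. Indeed, for $w,u\in W_0$ there is $u'$ with $wR_{D_1\cup D_2}u'R_Fu$, and uniqueness gives $u'=u$.

The *slice* of $w\in W_0$ is the function $\sigma_w$ that sends $b\in B$ to the type of $w[b]$. Let $S$ be the finite set of slices, let $q=|S|$, and put $S_D(w)=\{\sigma_u:wR_Du\}$. By Claim 2, for every $\Diamond_{C_0\cup D}\psi\in\Sigma$,

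$$\Diamond_{C_0\cup D}\psi\in\sigma_w(b)\quad\text{iff}\quad\psi\in\sigma(b')\text{ for some }\sigma\in S_D(w)\text{ and }b'\sim_{C_0}b.\tag{1}$$

**The matrix.** The next step adapts the standard representation of two commuting equivalence relations by a product; see [14, 6]. Given a map $h$ on $A_1\times A_2$, let $h_D(z_1,z_2)$ be the set of values $h(z_1',z_2')$ such that $z'_j=z_j$ whenever $D_j\not\subseteq D$.

**Claim 3.** *There are sets $A_1,A_2$ of size at most $q^2$, with $A_j$ a singleton if $D_j=\emptyset$, and a surjection $h:A_1\times A_2\to S$ with the following property. For all $(z_1,z_2)$ and all $D\in\mathcal D$, some $w\in W_0$ has $\sigma_w=h(z_1,z_2)$ and $S_D(w)=h_D(z_1,z_2)$.*

*Proof.* If $D_2=\emptyset$, take $A_1=S$, a singleton $A_2$, and the projection $h$. This works because $R_{D_1}$ is then universal on $W_0$. If also $D_1=\emptyset$, then $W_0$ and $S$ are singletons.

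Otherwise both $D_j$ are non-empty. For each $\sigma\in S$ choose $w_\sigma\in W_0$ with slice $\sigma$, and put

$$\mathrm{Row}(\sigma)=S_{D_2}(w_\sigma),\qquad\mathrm{Col}(\sigma)=S_{D_1}(w_\sigma).$$

Both sets contain $\sigma$. Since $R_{D_2}\circ R_{D_1}$ is universal on $W_0$, every intersection $\mathrm{Row}(\sigma)\cap\mathrm{Col}(\sigma')$ is non-empty. Choose a surjection $e_{\sigma\sigma'}$ from $\mathbb Z_q$ onto this intersection. Put $A_1=A_2=S\times\mathbb Z_q$ and

$$h((\sigma,r),(\sigma',r'))=e_{\sigma\sigma'}(r+r').$$

With $(\sigma,r)$ fixed, the values of $h$ form the set $\bigcup_{\sigma'}(\mathrm{Row}(\sigma)\cap\mathrm{Col}(\sigma'))$. This is $\mathrm{Row}(\sigma)$, because $\sigma'\in\mathrm{Col}(\sigma')$ for every $\sigma'$. Each of these values is the slice of some $w$ with $w_\sigma R_{D_2}w$, and then $S_{D_2}(w)=\mathrm{Row}(\sigma)$.

This proves the property for $D_2$, and shows that $h$ is onto. The case of $D_1$ is symmetric. For $\emptyset$ and $D_1\cup D_2$, any $w$ with the right slice will do. ∎

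**The social choice function.** Identify a colour containing an atom $x$ with the outcome $x$, and identify the other colours with distinct names outside $X$. If $\mathcal K$ is finite, there are no other colours, by (some). We now choose $N$, $K$, and surjections $\pi_j:L(K)^{D_j\cap N}\to A_j$. When $D_j=\emptyset$, the map $\pi_j$ is the one between singletons.

*Suppose that $\mathcal K$ is finite.* Take $K=\mathcal K$. Let $N$ consist of $I$ and $\lceil\log_2|A_j|\rceil$ members of each $D_j$, and take any surjections $\pi_j$. Since $q\le2^{|\Sigma||B|}$ and $|B|=(|K|!)^{|I|}$, we have $|N|=2^{O(s)}$.

*Suppose that $\mathcal K$ is infinite.* Then $N=\mathcal N$, slices can be identified with types, and $q\le2^{|\Sigma|}$. By Claim 3 and (F3), the ballot of agent $j$ recorded in $h(z_1,z_2)$ depends only on $z_j$. Call it $\lambda_j(z_j)\in L(X)$. The map $\lambda_j$ is onto, by (F3) and the surjectivity of $h$.

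Choose $K$ containing $X$ and the colours, with $|K|\ge|X|+2|\Sigma|$. Each $b\in L(X)$ has $|K|!/|X|!\ge q^2$ extensions to $K$. Let $\pi_j$ map these extensions onto $\lambda_j^{-1}(b)$. A colour without an atom is determined by at most two levels, each taken from a chain of at most $s+1$ sets. Also $|\Sigma|=O(s^2)$. So we can take $|K|=O(s^2)$.

In both cases, define for $v\in L(K)^N$ the type

$$\tau(v)=h\bigl(\pi_1(v_{D_1}),\pi_2(v_{D_2})\bigr)(v_F),$$

where $v_C$ is the restriction of $v$ to $C\cap N$. The values of $\tau$ are exactly the types of the points of $W$. Let $out(v)$ be the colour of $\tau(v)$. Extend the orders of Claim 1 to $K$, and give the agents outside $I$ arbitrary preferences. Call the resulting model $M$.

**Claim 4.** *For all $\psi\in\Sigma$ and all states $v$, we have $M,v\models\psi$ iff $\psi\in\tau(v)$.*

*Proof.* We use induction on $\psi$. For outcome atoms the claim holds by the identification of colours. For ballot atoms it holds by the definition of slices when $\mathcal K$ is finite, and by the choice of $\pi_j$ otherwise. The Boolean cases are immediate.

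The case of $\blacklozenge_i\psi$ follows from Claim 1, since the values of $\tau$ are exactly the types.

For $\Diamond_{C_0\cup D}\psi$, put $z_j=\pi_j(v_{D_j})$. The $\pi_j$ are onto, so the types $\tau(u)$ with $u\sim_{C_0\cup D}v$ are exactly the $\sigma(b')$ with $\sigma\in h_D(z_1,z_2)$ and $b'\sim_{C_0}v_F$. Apply (1) to the point $w$ given by Claim 3. ∎

Some type contains $\varphi$, so $M$ satisfies $\varphi$. This proves completeness. By (a), every satisfiable formula is consistent, so the size bounds follow too.

### Part (c)

Satisfiability is recursively enumerable, since models are finite. We show that it is $\Sigma^0_1$-hard.

Let $U_1,U_2,U_3$ be three singletons if $\mathcal K$ is infinite, and three groups otherwise. In this part $\Diamond_j$ means $\Diamond_{U_j}$, and indices are taken modulo 3. Fix an outcome $a$.

A *cube* is a product $A_1\times A_2\times A_3$ of finite non-empty sets, with a subset where $a$ is true. The modality $\Diamond_j$ changes coordinate $j$. Fixing the ballots outside $U_1\cup U_2\cup U_3$ turns a model into a cube. Conversely, given a cube, take $N$ and $K$ large enough to map the profiles of each $U_j$ onto $A_j$. Choose $a$ at the states whose image satisfies $a$, and another outcome elsewhere. As in Lemma 1, this preserves truth. So a formula built from $a,\Diamond_1,\Diamond_2,\Diamond_3$ is satisfiable iff it holds somewhere in a cube.

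Take a tile system with $T=\{1,\dots,r\}$. We use definable markers, a familiar device for eliminating variables. Let $a_t$ be $\neg a$ for even $t$ and $a$ for odd $t$. Define

$$\begin{aligned}
\nu^j_0&=\Diamond_{j+1}\Box_{j+2}\,a,\\
\nu^j_{t+1}&=\nu^j_t\land\Diamond_{j+1}\Diamond_{j+2}(\nu^1_t\land\nu^2_t\land\nu^3_t\land a_t)&&(0\le t\le r),\\
\theta^j_t&=\Diamond_j(\nu^j_t\land\neg\nu^j_{t+1}\land a)&&(t\in T).
\end{aligned}$$

Put $\delta_j=\neg\nu^j_0$, $\langle j\rangle\psi=\Diamond_j(\delta_j\land\psi)$ and $[j]\psi=\neg\langle j\rangle\neg\psi$. For $E\subseteq T^2$, put $\theta^{jk}(E)=\bigvee_{(t,t')\in E}(\theta^j_t\land\theta^k_{t'})$. Let $\Theta$ be the conjunction of:

1. $\delta_1\land\delta_2\land\delta_3$;
2. $[1][2][3]\,$("for each $j$, exactly one $\theta^j_t$ holds");
3. $[1]\langle3\rangle[2]\,\theta^{31}(=)$ and $[3]\langle1\rangle[2]\,\theta^{13}(H)$;
4. $[2]\langle3\rangle[1]\,\theta^{32}(=)$ and $[3]\langle2\rangle[1]\,\theta^{23}(V)$.

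**Claim 5.** *$\Theta$ holds somewhere in a cube iff the tile system has a tiling.*

*Proof.* ($\Rightarrow$) In any cube, $\delta_j$ depends only on coordinate $j$. It defines a set $E_j\subseteq A_j$, which is non-empty by item 1. The formula $\theta^j_t$ does not depend on coordinate $j$. By item 2, for each $j$ these formulas define a function $f_j$ into $T$ of the other two coordinates, restricted to the sets $E_k$.

Item 3 gives, for each $x\in E_1$, first some $z\in E_3$ and then some $x'\in E_1$ such that for all $y\in E_2$,

$$f_3(x,y)=f_1(y,z)\quad\text{and}\quad(f_1(y,z),f_3(x',y))\in H.$$

Hence there is a map $\kappa_1:E_1\to E_1$ with $(f_3(x,y),f_3(\kappa_1x,y))\in H$ for all $x,y$. Item 4 likewise gives $\kappa_2:E_2\to E_2$ with $(f_3(x,y),f_3(x,\kappa_2y))\in V$.

The sets are finite, so we can choose $x$ and $y$ on cycles of $\kappa_1$ and $\kappa_2$. Then $(k,l)\mapsto f_3(\kappa_1^kx,\kappa_2^ly)$ is a tiling, whose side is the product of the cycle lengths.

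($\Leftarrow$) Let $f$ be a tiling of side $Q$. Let each $A_j$ be the disjoint union of $\mathbb Z_Q$ and a set $\{0,\dots,r\}$ of *markers*. Make $a$ true at $(v_1,v_2,v_3)$ in exactly the following cases.

- (i) For some $j$, $v_j$ is a marker and $v_{j+1}$ is the marker 0.
- (ii) All three coordinates are markers and the least is even.
- (iii) Exactly one coordinate is a marker, and the triple has the form $(x,y,t)$, $(t,y,x)$ or $(x,t,y)$, with $x,y\in\mathbb Z_Q$ and $t=f(x,y)$.

We first check that $\nu^j_0$ holds iff $v_j$ is a marker. If it is, take $v_{j+1}$ to be the marker 0 and use (i). If it is not, consider any $v_{j+1}$. When $v_{j+1}\in\mathbb Z_Q$, any $v_{j+2}\in\mathbb Z_Q$ falsifies $a$. When $v_{j+1}$ is a marker, taking the marker 1 for $v_{j+2}$ falsifies $a$.

On triples of markers, (i) implies (ii), so $a$ holds iff the least coordinate is even. It follows by induction that $\nu^j_t$ holds iff $v_j$ is a marker with $v_j\ge t$. Indeed, if $v_j=t$, every triple of markers at least $t$ with this coordinate has minimum $t$, and falsifies $a_t$. If $v_j>t$, setting the other two coordinates to $t+1$ satisfies $a_t$.

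Therefore $\delta_j$ defines $\mathbb Z_Q$. By (iii), at a point $(x,y,z)\in\mathbb Z_Q^3$ the formulas $\theta^3_t$, $\theta^1_t$ and $\theta^2_t$ say that $t=f(x,y)$, $t=f(z,y)$ and $t=f(x,z)$, respectively. So items 1 and 2 hold at such a point. Item 3 holds with the witnesses $z=x$ and $x=z+1$, and item 4 with $z=y$ and $y=z+1$. ∎

The formula $\Theta$ is computable from the tile system. By Fact 1, satisfiability is $\Sigma^0_1$-complete, and so validity is $\Pi^0_1$-complete. ∎
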